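# Multiple Slow Mobile Resources: The Randomized Competitive Ratio under Locality and Speed Augmentation Is Linear in k

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-Mobile Server Problem, $k$ servers in Euclidean space move at most $m_s$ per step at cost $D$ per unit of distance, and each request costs its distance to the nearest server. We assume that the requests start at the servers' initial position, that consecutive requests are at most $m_c=\rho m_s$ apart, and that online servers may move $(1+\delta)m_s$ per step, where $0<\delta\le1$. For $\rho\ge1+\delta$, Feldkord, Knollmann, Malatyali and Meyer auf der Heide obtained the ratio $O(k^2\rho/\delta^4+k^2\rho\,c/\delta^3)$, where $c$ is the ratio of a $k$-Page Migration algorithm.

For $k\ge2$ and $\rho\ge1+2\delta$, we prove that every randomized algorithm has ratio $\Omega(k(\rho-1)/\delta)$ on the line and $\Omega(k(\rho-1)/\delta^2)$ in sufficiently high dimension.

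For $\rho>1+\delta$, we give an algorithm with the matching ratio $O(k(\rho-1)/\delta^2)$ in every dimension. It is deterministic for $D=O((\rho-1)/\delta^2)$, which includes $D=1$, and randomized for arbitrary $D$. Using a recent randomized $k$-Server algorithm, we also obtain a deterministic algorithm for arbitrary $D$ that loses a further factor of at most $O(\log^2k)$.

## 1 Introduction

Suppose that a moving user accesses a service of which there are $k$ copies. An access is expensive when the nearest copy is far away. Copies can be relocated, but relocation has a price and takes time, and the user may be faster than the copies. An algorithm that does not know the user's route must therefore decide both where to leave copies behind and when to send one after the user.

Feldkord, Knollmann, Malatyali and Meyer auf der Heide [7] formalized this as the $k$-Mobile Server Problem. It is the Page Migration Problem [3] with $k$ pages in Euclidean space and a limit on the speed of each page. They showed that, in general, a bounded competitive ratio requires two assumptions: consecutive requests are close to each other, and the online servers are slightly faster than the offline servers.

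Under these assumptions, their deterministic upper bounds grow like $k^3$ or $k^4$, while their lower bound for randomized algorithms does not grow with $k$ at all. We close this gap for randomized algorithms, and for deterministic algorithms unless movement is very expensive.

### 1.1 Related Work

The problem with one server is due to Feldkord and Meyer auf der Heide [8]. With speed augmentation $1+\delta$, they obtained the ratio $\Theta(1/\delta)$ on the line and $O(1/\delta^{3/2})$ in higher dimensions.

The closest work is [7]. Write $\rho=m_c/m_s$ for the ratio between the speeds of the request and of the offline servers. For $\rho\ge1+\delta$, its main theorem turns a $k$-Page Migration algorithm $\mathcal K$ of ratio $c(\mathcal K)$ into an algorithm of ratio
$$O\!\left(\frac{k^2\rho}{\delta^4}+\frac{k^2\rho}{\delta^3}\,c(\mathcal K)\right).\tag{1}$$
The lower bounds in [7] are $\Omega(k+\rho)$ for deterministic and $\Omega(\rho)$ for randomized algorithms. That paper asks whether randomization allows a ratio polylogarithmic in $k$. We know of no later improvement of (1), apart from better choices of $\mathcal K$.

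For the $k$-Server Problem, Manasse et al. [11] proved the deterministic lower bound $k$. Koutsoupias and Papadimitriou [10] showed that the Work Function Algorithm is $(2k-1)$-competitive, and a preprint of Coester et al. [6] improves this to $k$. A preprint by OpenAI [12] gives a randomized $O(\log^2(k+1))$-competitive algorithm in every metric space. Bartal et al. [1] convert a $c$-competitive $k$-Server algorithm into a $k$-Page Migration algorithm of ratio $O(c^2)$ deterministically, or $O(c)$ with randomization; see [5] for a recent generalization. Progress of this kind cannot bring (1) below $k^2\rho/\delta^4$.

We use several earlier ideas. Following a simulated algorithm while one server pursues the request, and analyzing this with a matching potential, comes from [7]. We simulate a generalized Work Function Algorithm [4, 13]. Its analysis uses the quasiconvexity and the minimizers of [10], evaluated along the paths of the offline servers as in [9]. For $D>1$ we use coin flips as in [14, 1]. We remove them by letting a randomized algorithm play the adversary, an idea of Ben-David et al. [2].

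### 1.2 Our Results & Outline of the Paper

For $k\ge2$ and $\rho\ge1+2\delta$, we show that the best randomized ratio that holds in all dimensions is
$$\Theta\!\left(\frac{k\,(\rho-1)}{\delta^2}\right).$$
The same holds for deterministic algorithms if $D=O((\rho-1)/\delta^2)$. In any fixed dimension, these bounds remain tight up to a factor $O(1/\delta)$. In particular, a ratio polylogarithmic in $k$ is impossible even on the line.

For deterministic algorithms and arbitrary $D$, we replace (1) by $O(k\rho/\delta^2+k\rho\,c(\mathcal K))$, where $\mathcal K$ may even be randomized. With [12], this is within $O(\log^2k)$ of our high-dimensional lower bound. We do not close this last gap. None of our other results depends on [12], and we make no claims about running time.

| Setting | Lower bound | Upper bound from [7] | New upper bound |
|---|---|---|---|
| $\rho>1+\delta$, deterministic, $D=1$ | $\Omega(k\gamma/\delta^2)$ | $O(k^3\rho/\delta^4)$ | $O(k\gamma/\delta^2)$ |
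| $\rho>1+\delta$, randomized, any $D$ | $\Omega(k\gamma/\delta^2)$ | $O(k^2\rho\log^2k/\delta^4)$ | $O(k\gamma/\delta^2)$ |
| $\rho>1+\delta$, deterministic, any $D$ | $\Omega(k\gamma/\delta^2)$ | $O(k^4\rho/\delta^4)$ | $O(k\gamma/\delta^2+k\min\{D,\rho\log^2k\})$ |
| $\rho\le1+\delta$, deterministic, $D=1$ | $\Omega(k)$ [7] | $O(k/\varepsilon)$ if $m_c\le(1+\delta-\varepsilon)m_s$ | $O(k)$ |

*Table 1: Results for $k\ge2$, with $\gamma=\rho-1$. The new lower bound needs $\gamma\ge2\delta$ and high dimension. On the line it is $\Omega(k\gamma/\delta)$. The $\log^2k$ terms use [12].*

Two new arguments give the upper bounds. The first shows that when the request crosses a region containing few simulated servers, the work function potential grows at many offline servers at once. The second bounds how far the request can outrun the offline speed limit without causing offline cost.

Section 2 fixes the model and Section 3 states the lower bounds. Section 4 presents the algorithm and analyzes it for fast and for slow resources. Section 5 treats large $D$. The longer proofs are in the appendices.

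## 2 Model & Notation

The input is a sequence $r_1,\dots,r_n$ of points in a finite-dimensional Euclidean space with distance $d$. The online servers are $a_1,\dots,a_k$, and the servers of an optimal offline solution are $o_1,\dots,o_k$. A superscript $(t)$ denotes a position at the end of step $t$. All servers start at a point $r_0$.

We scale distances so that $m_s=1$ and put
$$\rho=\max\{1,m_c\},\qquad\gamma=\rho-1,\qquad v=1+\delta,\qquad 0<\delta\le1.$$
Locality of requests means that $d(r_{t-1},r_t)\le\rho$ for all $t\ge1$.

In step $t$, the request $r_t$ is revealed. Each online server then moves at most $v$, and each offline server moves at most $1$, at cost $D\ge1$ per unit of distance. Afterwards the two sides pay the serving costs
$$x_t=\min_i d(r_t,a_i^{(t)})\qquad\text{and}\qquad y_t=\min_i d(r_t,o_i^{(t)}).$$
The total costs are $C_{Alg}$ and $C_{Opt}$. An algorithm is $c$-competitive if $\mathbb E[C_{Alg}]\le c\cdot C_{Opt}+b$ for a constant $b$ independent of the requests. The adversary is oblivious. Without the speed limits, this is the $k$-Page Migration Problem. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

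A *configuration* is a multiset of $k$ points. For configurations $X$ and $Y$, $d(X,Y)$ is the weight of a minimum matching. We write $X-q+p$ for $X$ with one copy of $q$ replaced by $p$.

## 3 Lower Bounds

The lower bound of [7] moves the request quickly to a waiting offline server. That of [8] lets the request flee together with an offline server. We combine the two and add two ingredients. First, the offline servers form an evenly spaced convoy, which makes the fast part cheaper by a factor of about $k$. Second, the length of the convoy is drawn from $2k$ widely separated scales, and the online algorithm can prepare for only $k$ of them.

**Theorem 1.** *Let $k\ge2$, $D\ge1$ and $\gamma\ge2\delta$. Every randomized online algorithm on the line has competitive ratio $\Omega(k\gamma/\delta)$.*

The bound holds in every dimension, since projecting the online servers onto the line increases neither speeds nor costs.

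In higher dimensions, the adversary can rebuild the convoy without stopping. The request follows a slightly bent path with one offline server, while the others take a shortcut and get ahead. The online algorithm cannot anticipate the bends. Short and cheap sprints then keep it far behind.

**Theorem 2.** *Let $k\ge2$, $D\ge1$ and $\gamma\ge2\delta$. In a Euclidean space of dimension $O(\delta^{-5}\log(k/\delta))$, and in all higher dimensions, every randomized online algorithm has competitive ratio $\Omega(k\gamma/\delta^2)$.*

Both proofs are in Appendix A.

## 4 An Algorithm for the Unweighted Problem

Our algorithm *forwards* points to a simulated $k$-Server algorithm without speed limit, called the *guide*. It also has an integer parameter $N$ with $1\le N\le2D$. For the unweighted problem, $N=1$ and every request is forwarded. So that Section 5 can reuse the analysis, all lemmas and propositions below hold for any such $N$ and any rule that forwards finitely many points per step.

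Let $p_1,p_2,\dots$ be the forwarded points and $X_0$ the initial configuration. The *work function* $w_j(X)$ is the least total distance that $k$ servers need in order to start in $X_0$, visit $p_1,\dots,p_j$ in this order, and end in $X$. On receiving $p_j$, the guide moves along a minimum matching to
$$X_j\in\arg\min_X\ \Big(w_j(X)+\tfrac14\,d(X_{j-1},X)\Big).$$
The minimum exists because the objective is continuous and has bounded sublevel sets. The servers of the guide are $c_1,\dots,c_k$. We say that $a_i$ *follows* in step $t$ if it moves towards $c_i^{(t)}$ by $v$, or onto it if it is closer than $v$.

**The algorithm Follow-and-Pursue (FP).** Let $\Lambda=400\rho N$. Suppose that after step $s$ no phase is running and $x_s\ge\Lambda$. Then a *phase* begins with step $s+1$. Its parameters are
$$u=r_s,\qquad L=x_s,\qquad R=L/50,\qquad T=\lceil4R\rceil.$$
We call $L$ its *size*. Its *pursuer* is a fixed online server at distance $L$ from $u$. The phase ends with the first step $e$ such that $e=s+T$ or $x_e\ge2L$, or when the input ends. It is *large* if $L\ge3k\Lambda$ and *small* otherwise.

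In each step $t$, FP first forwards points and updates the guide. Then all servers follow, with two exceptions:

1. In a large phase, the pursuer moves distance $v$ towards $u$.
2. In a small phase, the pursuer $a_i$ moves distance $1/2$ towards $u$ if $d(r_t,u)\le R$ and $d(c_i^{(t)},u)>12R$.

The reduced speed in small phases lets us pay for the pursuit with the progress of a following server. In large phases, the offline solution pays for it directly.

### 4.1 Common Tools

**The Guide.** Let $G$ be the total distance moved by the guide, and let $W$ be the optimal $k$-Server cost of the forwarded sequence. Besides a bound on $G$, we need a bound on how often the guide has few servers in a region that the forwarded points cross.

For an integer $1\le m\le k$, we call a block $p_{i+1},\dots,p_j$ an *$(m,R)$-sweep* if there is a point $u$ such that

- the block contains $2m$ points within distance $R$ of $u$ whose pairwise distances are at least $R/(8m)$, and
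- $X_i$ has at most $m$ servers within distance $12R$ of $u$.

A single server may be able to serve a sweep at cost $O(R)$. Nevertheless, we can charge $mR$ for it.

**Proposition 3.** *We have $p_j\in X_j$ for all $j$, and $G\le8kW$. Every family of pairwise disjoint sweeps, each with its own $m$ and $R$, satisfies $\sum mR\le32kW$.*

**The Phases.** A phase is *calm* if all its requests are within distance $R$ of $u$, and *busy* otherwise. If another phase begins directly after it, we call that phase its *successor* and denote its size by $L^+$.

For each phase, put
$$m=\min\{k,\lfloor L/\Lambda\rfloor\},\qquad\sigma=\frac R{8m}\ge\rho N.$$
Its *shells* are the sets $\{p:(2j-1)\sigma<d(u,p)\le2j\sigma\}$ for $j=1,\dots,4m$. They lie within distance $R$ of $u$, and points in different shells are more than $\sigma$ apart. The phase is *covered* if the points forwarded during it meet at least $2m$ shells. Its *weight* is $mR$.

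For the analysis, we let all online servers continue to follow the resting guide after step $n$.

**Lemma 4.** *Outside of phases we have $x_t<2\Lambda$. Hence every phase of size at least $2\Lambda$ is a successor. Moreover, every phase has the following properties.*

1. *From the end of step $s$ to the end of step $s+T$, all online servers have distance at least $40R$ from $u$.*
2. *In each of its steps $x_t<3L$, and $x_t<2L$ if $d(r_t,u)\le R$.*
3. *If it is busy, each shell receives at least $N$ of its requests before the first request farther than $R$ from $u$.*
4. *If it is calm and has a successor, then $L^+\le\frac{49}{50}L$.*

**Algorithm Analysis.** We use the following totals.

| Symbol | Meaning |
|---|---|
| $M$ | distance moved by the online servers, including after step $n$ |
| $S$ | serving cost of the guide, $\sum_t\min_i d(r_t,c_i^{(t)})$ |
| $H$ | distance moved by the offline servers, plus $\frac2N\sum_t y_t$ |
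| $U$ | weight of all busy phases |
| $V$ | weight of all covered phases |
| $Q$ | sum of $L^2$ over all large phases |

Note that $NH\le2C_{Opt}$. Sizes shrink geometrically in calm phases, so sums over phases are controlled by the busy ones.

**Lemma 5.** *The sizes of the large phases sum to $O(H)$. The squared sizes of the small phases with $L\ge2\Lambda$ sum to $O(\Lambda U)$.*

The matching potential then bounds the movement, without any dependence on $\delta$ or $\rho$.

**Lemma 6.** $M=O(kW+H+S/N)$.

A covered phase is a sweep unless the guide already has many servers near $u$. In that case their online partners are all far from $u$, and they move in parallel.

**Lemma 7.** $V=O(kW+M)$.

Proposition 3 and Lemmas 4–7 are proved in Appendix B. Together they give the following bounds.

**Proposition 8.** *In every execution of FP,*
$$G+M+V=O(kW+H+S/N),\tag{2}$$
$$\sum_t x_t\le S+O\big(\rho N(M+U)\big)+Q.\tag{3}$$

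*Proof.* Proposition 3 and Lemmas 6 and 7 give (2).

For (3), first consider a step that is not in a phase of size at least $2\Lambda$. Then $x_t<6\Lambda$ by Lemma 4. Let $c_i^{(t)}$ be a guide server nearest to $r_t$. Either $a_i$ ends the step on $c_i^{(t)}$, or it moves at least $1/2$. These steps therefore contribute at most $S+12\Lambda M$.

Each remaining phase contributes at most $3LT\le L^2$. By Lemma 5, this sums to $O(\Lambda U)+Q$. ∎

Suppose that $N=1$ and every request is forwarded. Then $S=0$, and $U\le V$ by Lemma 4(3). Also $W\le H$, since the offline servers can add a round trip to each request. Proposition 8 gives $M+U=O(kH)$, and hence
$$C_{Alg}\le O\big(k(D+\rho)\big)\,C_{Opt}+Q.\tag{4}$$

It remains to bound $Q$. Let $Q_0$ be the contribution of the large phases of size less than $9k\Lambda$. By Lemma 5,
$$Q_0=O(k\rho NH).\tag{5}$$
By Lemma 4, every other large phase is the successor of a large phase. The movement of the pursuer shows that a large phase with a successor satisfies
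$$L^+\le L-v(e-s)+d(r_s,r_e).\tag{6}$$

### 4.2 Fast Resource Movement

If the pursuer is at least as fast as the request, large phases cannot grow.

**Lemma 9.** *If $\rho\le1+\delta$, then $Q=O(kNH)$.*

*Proof.* By (6), $L^+\le L$ for every large phase. So there is no first phase of size at least $9k\Lambda$, and $Q=Q_0$. Now use (5) and $\rho\le2$. ∎

With (4), we obtain a bound that needs no gap between the two speeds.

**Theorem 10.** *If $m_c\le(1+\delta)m_s$, then FP with $N=1$ and all requests forwarded is deterministic and $O(kD)$-competitive. In particular, it is $O(k)$-competitive for $D=1$.*

### 4.3 Slow Resource Movement

Now let $\rho>1+\delta$. To keep its distance from the pursuer, the request has to travel farther than an offline server could. We show that this is expensive for the offline solution. The underlying observation, which also drives the transition paths of [7], is that the request benefits from overtaking each offline server only once.

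**Lemma 11.** *Let $s<e$ and $E=\max\{0,\,d(r_s,r_e)-(e-s)\}$. Then*
$$E^2\le64k^2\gamma^2+256\,k\gamma\sum_{t=s+1}^e y_t.$$

Up to this excess, every large phase reduces the size by a factor $1-\Omega(\delta)$.

**Lemma 12.** *If $\rho>1+\delta$, then $Q=O(k\gamma NH/\delta^2)$.*

Both lemmas are proved in Appendix B. Since $\gamma>\delta$, we have $\rho\le\rho/\delta\le2\gamma/\delta^2$. Inserting Lemma 12 into (4) yields the main result of this section.

**Theorem 13.** *If $m_c>(1+\delta)m_s$, then FP with $N=1$ and all requests forwarded is deterministic and has competitive ratio*
$$O\!\left(\frac k{\delta^2}\Big(\frac{m_c}{m_s}-1\Big)+kD\right).$$

## 5 Extension to the Weighted Problem

When $D$ is large, the guide should not react to every request. We set $N=\lceil D\rceil$ and change the forwarding rule. Let $\kappa=1$ if $\rho\le1+\delta$, and $\kappa=\gamma/\delta^2$ otherwise. In both cases $\rho\le2\kappa$. Inequality (3) and Lemmas 9 and 12 give
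$$C_{Alg}=O\big(S+\rho N(M+U)+k\kappa\,C_{Opt}\big).\tag{7}$$

The algorithm **Sampled FP** forwards each request independently with probability $1/N$. Each shell of a busy phase receives at least $N$ requests, so the phase is covered with constant probability.

**Theorem 14.** *For every $D\ge1$, Sampled FP is $O(k\kappa)$-competitive. For $m_c>(1+\delta)m_s$, this ratio is $O\big(\frac k{\delta^2}(\frac{m_c}{m_s}-1)\big)$.*

For a deterministic rule, take any online $k$-Page Migration algorithm $\mathcal K$, possibly randomized. Let $\bar y_t$ be its expected cost for serving $r_t$. This number is determined by $r_1,\dots,r_t$. We forward only requests that $\mathcal K$ serves cheaply.

Let $\eta=1/(8Kk)$, where $K$ is the absolute constant in (2). Call a request $r_t$ of a phase *cheap* if $\bar y_t\le\eta R$. In step $t$, the algorithm **Filtered FP** applies two rules in this order:

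1. If a phase is running and, for the first time, $2m$ of its shells contain one of its cheap requests, forward one cheap request from each of these shells, in order of arrival.
2. Forward $r_t$ if $\bar y_t$ is at most $\eta$ times the current distance from $r_t$ to the nearest guide server.

**Theorem 15.** *Let $\mathcal K$ be a deterministic or randomized $c(\mathcal K)$-competitive $k$-Page Migration algorithm. For every $D\ge1$, Filtered FP is deterministic and $O(k\kappa+k\rho\,c(\mathcal K))$-competitive.*

Both theorems are proved in Appendix C.

The main theorem of [12] states that for every $k\ge2$, every metric space with more than $k$ points and every initial configuration, there is a randomized $k$-Server algorithm that is $O(\log^2k)$-competitive against oblivious adversaries, up to an additive constant. The randomized reduction of [1] turns it into an algorithm $\mathcal K$ with $c(\mathcal K)=O(\log^2k)$. Choosing the better of Filtered FP and the algorithm of Section 4 gives the following.

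**Corollary 16.** *For all $k\ge2$ and $D\ge1$, there is a deterministic algorithm with competitive ratio $O(k\kappa+k\min\{D,\rho\log^2k\})$.*

## 6 Open Problems

For large $D$, our deterministic bound exceeds the randomized one by up to a factor $O(\log^2k)$. A better deterministic forwarding rule would remove this factor without changes to the rest of the analysis.

In fixed dimension, our bounds differ by a factor $1/\delta$. The proof of Theorem 2 needs many directions so that the online servers cannot prepare for all turns, and it is unclear how much of it survives in the plane. We also have no matching lower bound in the range $1+\delta<\rho<1+2\delta$.

Finally, our guide evaluates work functions. It would be useful to find an efficient $k$-Server algorithm that satisfies the bound on sweeps in Proposition 3.

## References

[1] Y. Bartal, M. Charikar, P. Indyk. On page migration and other relaxed task systems. *Theor. Comput. Sci.* 268, 2001.

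[2] S. Ben-David, A. Borodin, R. Karp, G. Tardos, A. Wigderson. On the power of randomization in on-line algorithms. *Algorithmica* 11, 1994.

[3] D. Black, D. Sleator. Competitive algorithms for replication and migration problems. Technical Report CMU-CS-89-201, 1989.

[4] W. Burley. Traversing layered graphs using the work function algorithm. *J. Algorithms* 20, 1996.

[5] C. Coester, Y. Huang, M. Mitzenmacher. Competitive online clustering with movement cost. arXiv:2610.22824, 2026.

[6] C. Coester, E. Koutsoupias, M. Zbysiński. The $k$-server conjecture is true. arXiv:2609.15979, 2026.

[7] B. Feldkord, T. Knollmann, M. Malatyali, F. Meyer auf der Heide. Managing multiple mobile resources. *Theory Comput. Syst.* 65, 2021. Bounds are quoted from arXiv:1907.09834.

[8] B. Feldkord, F. Meyer auf der Heide. The mobile server problem. *SPAA* 2017; arXiv:1904.05220.

[9] E. Koutsoupias. Weak adversaries for the $k$-server problem. *FOCS* 1999.

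[10] E. Koutsoupias, C. Papadimitriou. On the $k$-server conjecture. *J. ACM* 42, 1995.

[11] M. Manasse, L. McGeoch, D. Sleator. Competitive algorithms for server problems. *J. Algorithms* 11, 1990.

[12] OpenAI. Squared-logarithmic randomized $k$-server on arbitrary metrics. Preprint, github.com/openai/math, September 2026.

[13] R. Sitters. The generalized work function algorithm is competitive for the generalized 2-server problem. *SIAM J. Comput.* 43, 2014.

[14] J. Westbrook. Randomized algorithms for multiprocessor page migration. *SIAM J. Comput.* 23, 1994.

## A Details of Section 3

By Yao's principle, it suffices to compare expected costs for a deterministic online algorithm on a random input. In both constructions, the lower bound on the expected online cost can be made arbitrarily large, so additive constants do not matter. We take $r_0=0$.

### A.1 Proof of Theorem 1

Let $h$ be a large integer, and put $\ell_j=\gamma h\lceil40/\delta\rceil^j$ for $j=1,\dots,2k$. Choose $\ell=\ell_j$ with probability $Z/\ell_j^2$, where $Z=(\sum_j\ell_j^{-2})^{-1}$. Note that $Z\to\infty$ as $h\to\infty$. The input has three stages:

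1. The request stays at $0$ for $\lceil\ell_{2k}\rceil$ steps.
2. It moves right at speed $\rho$ for $\ell/\gamma$ steps.
3. It moves right at speed $1$ for $\lfloor\ell/(4\delta)\rfloor$ steps.

Count time $t$ from the end of the first stage. Since $\gamma\ge2\delta$, we always have $t\le3\ell/(4\delta)$. In the third stage, the request is at $\ell+t$.

*Offline cost.* During the first stage, place servers at $i\ell/(k-1)$ for $i=0,\dots,k-1$. Afterwards move all of them right at speed $1$. In the second stage, the request stays within the convoy and costs at most $\ell/(2(k-1))$ per step. In the third stage, it is on the leading server. For large $h$, the total cost is at most
$$\frac{\ell^2}{2(k-1)\gamma}+\frac{2Dk\ell}\delta\le\frac{\ell^2}{(k-1)\gamma}.$$
Hence $\mathbb E[C_{Opt}]\le2kZ/((k-1)\gamma)\le4Z/\gamma$.

*Online cost.* The online configuration at time $0$ does not depend on $\ell$. The $2k$ intervals $(\ell_j/8,\,5\ell_j/\delta)$ are disjoint, so at least $k$ of them contain no online server. Suppose that the interval of $\ell$ is one of these, and consider the third stage.

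A server that was to the left of the interval is at position at most $\ell/8+(1+\delta)t\le t+7\ell/8$. A server that was to the right of it is at position at least $5\ell/\delta-2t\ge3\ell/\delta$, whereas the request is at $\ell+t\le2\ell/\delta$. So each step costs at least $\ell/8$, and the stage costs at least $\ell^2/(64\delta)$.

Therefore $\mathbb E[C_{Alg}]\ge kZ/(64\delta)$, and the ratio is at least $k\gamma/(256\delta)$. ∎

### A.2 Proof of Theorem 2

For $\delta>1/800$, the claim follows from Theorem 1. Otherwise put
$$\alpha=80\delta\le\tfrac1{10},\qquad J=\lceil1/\alpha\rceil,\qquad b=\big\lceil2(48J/\delta)^2\ln(8Jk)\big\rceil.$$
The space has one initial coordinate and $4J$ blocks of $b$ coordinates, so its dimension is $O(\delta^{-5}\log(k/\delta))$. For a large integer $\ell$, let $h=\lfloor\alpha\ell/(4\gamma)\rfloor$ and $E=\gamma h$. Then $\alpha\ell/5\le E\le\alpha\ell/4$ and $h\le10\ell$.

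The request moves in a unit direction $e$, which is initially the first coordinate vector. A *turn* takes no time and replaces $e$ by
$$(1-\alpha)e+\sqrt{2\alpha-\alpha^2}\,f.$$
Here $f$ has independent uniform entries $\pm1/\sqrt b$ in a previously unused block and is zero elsewhere. Thus $f$ is a unit vector orthogonal to $e$ and to the current request.

A *leg* consists of $\ell$ steps at speed $1$, and a *sprint* of $h$ steps at speed $\rho$. The input has $2J$ rounds, each of the form turn, leg, turn, leg, sprint.

*Offline cost.* At the start of each round, one server will be on the request and all others within distance $E$ of it. The first server accompanies the request along both legs, to a point $z$. The distance from the start of the round to $z$ is
$$\ell\sqrt{4-2\alpha}\le2\ell-\alpha\ell/2\le2\ell-2E.$$
In the same $2\ell$ steps, the other servers can therefore reach the points $z+\frac i{k-1}Ee$ for $i=1,\dots,k-1$, where $e$ is the direction of the sprint.

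During the sprint, all servers move along $e$ at speed $1$. The request gains exactly $E$ on them and ends on the leading server, which restores the invariant. A round costs at most
$$\frac{hE}{2(k-1)}+12Dk\ell\le\frac{200\,\delta^2\ell^2}{(k-1)\gamma}+12Dk\ell.$$
For large $\ell$, this gives $C_{Opt}=O(J\delta^2\ell^2/(k\gamma))$.

*Online cost.* There are at most $24J\ell$ steps, so all online servers stay within distance $48J\ell$ of the origin. At a turn, their positions are independent of $f$. Hoeffding's inequality gives
$$\Pr[\langle a_i,f\rangle>\delta\ell]\le\exp\!\Big(-\frac{b\,\delta^2}{2(48J)^2}\Big)\le\frac1{8Jk}.$$
So with probability at least $1/2$, we have $\langle a_i,f\rangle\le\delta\ell$ for all servers at all turns. Assume that this holds.

Let $\lambda=\min_i\langle r-a_i,e\rangle$, where $r$ is the current request. This is a lower bound on the serving cost, and initially $\lambda=0$. It changes as follows:

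- After a turn, it is at least $(1-\alpha)\lambda-\delta\ell$.
- In each step of a leg, it decreases by at most $\delta$.
- A sprint increases it by at least $(\gamma-\delta)h\ge E/2\ge\alpha\ell/10$.

Since $4\delta=\alpha/20$, a round takes $\lambda$ to at least $(1-\alpha)^2\lambda+\alpha\ell/20$. After $i\ge J$ rounds,
$$\lambda\ge\frac{\alpha\ell}{20}\cdot\frac{1-(1-\alpha)^{2i}}{2\alpha}\ge\frac\ell{40}\big(1-\exp(-2)\big)\ge\frac\ell{50}.$$
Throughout the first leg of each of the last $J$ rounds, we thus have $\lambda\ge0.9\ell/50-2\delta\ell\ge\ell/100$. Hence $\mathbb E[C_{Alg}]\ge J\ell^2/200$, and the ratio is $\Omega(k\gamma/\delta^2)$. ∎

## B Details of Section 4

### B.1 Proof of Proposition 3

We use the standard recurrence
$$w_j(X)=\min_{Y\ni p_j}\big(w_{j-1}(Y)+d(Y,X)\big),$$
together with the facts that $w_j\ge w_{j-1}$ and that $w_j(Y)=w_{j-1}(Y)$ if $p_j\in Y$.

We also use the Quasiconvexity Lemma of [10]. For every work function $w$ and all configurations $X,Y$, there is a bijection $\mu:Y\to X$ such that for each $q\in Y$,
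$$w(X)+w(Y)\ge w(X-\mu(q)+q)+w(Y-q+\mu(q)).\tag{8}$$

The choice of $X_j$ and the triangle inequality give
$$w_j(Y)\ge w_j(X_j)-\tfrac14d(X_j,Y)\quad\text{for all }Y.\tag{9}$$
This also holds for $j=0$. For $j\ge1$, the recurrence provides some $Y\ni p_j$ with $w_j(X_j)=w_j(Y)+d(Y,X_j)$. Then (9) forces $Y=X_j$, so $p_j\in X_j$.

**The potential.** Define
$$\Delta(p,Y)=\sum_{q\in Y}d(p,q),\qquad g_j(p)=\inf_Y\Big(w_j(Y)-\tfrac12\Delta(p,Y)\Big).$$
Since $w_0(Y)=\Delta(r_0,Y)$, we have $g_0(r_0)=0$. The values $g_j(p)$ are finite, nondecreasing in $j$, $\frac k2$-Lipschitz in $p$, and at most $W$.

Fix an optimal $k$-Server solution for the forwarded sequence. Let $b_h(j)$ be the position of its server $h$ when $p_j$ is served, with $b_h(0)=r_0$. Let $\ell_h(j)$ be the distance that this server has moved by then. Put
$$\phi_h(j)=g_j(b_h(j))+k\,\ell_h(j),\qquad\Phi(j)=\sum_{h=1}^k\phi_h(j).$$
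If $i\le j'\le j$ and $p=b_h(j')$, the Lipschitz property gives
$$\phi_h(j)-\phi_h(i)\ge g_j(p)-g_i(p)+\tfrac k2\big(\ell_h(j)-\ell_h(i)\big).\tag{10}$$
In particular, each $\phi_h$ is nondecreasing. The sum $\Phi$ starts at $0$ and ends at no more than $2kW$.

**Movement.** Let $p=p_j$. By the recurrence, and because $\Delta(p,\cdot)$ is $1$-Lipschitz, the infimum defining $g_j(p)$ may be restricted to configurations $Y\ni p$. For such a $Y$, apply (8) to $w_{j-1}$, $X_{j-1}$ and $Y$, and write $p'=\mu(p)$. Then
$$\begin{aligned}
w_j(Y)+w_{j-1}(X_{j-1})&\ge w_{j-1}(Y-p+p')+w_j(X_{j-1}-p'+p)\\
&\ge g_{j-1}(p)+\tfrac12\Delta(p,Y)+\tfrac12d(p,p')+w_j(X_{j-1}-p'+p)\\
&\ge g_{j-1}(p)+\tfrac12\Delta(p,Y)+w_j(X_j)+\tfrac14d(X_{j-1},X_j).
\end{aligned}$$
The last line uses the choice of $X_j$. Some $b_h(j)$ equals $p$, so (10) yields
$$\Phi(j)-\Phi(j-1)\ge g_j(p)-g_{j-1}(p)\ge w_j(X_j)-w_{j-1}(X_{j-1})+\tfrac14d(X_{j-1},X_j).$$
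Summing over $j$ gives $G/4\le2kW$.

**Sweeps.** Let $p_{i+1},\dots,p_j$ be an $(m,R)$-sweep around $u$, and call its $2m$ separated points *marked*. A schedule in which at most $m$ servers serve all marked points has length at least $m\cdot R/(8m)=R/8$. We claim that every marked point $p$ satisfies
$$g_j(p)\ge g_i(p)+R/16.\tag{11}$$

Let $B$ be any configuration. Splitting an optimal schedule gives $w_j(B)=w_i(Y)+\ell$, where $\ell$ is the length of a schedule that starts in $Y$, serves the block and ends in $B$. Since $\Delta(p,B)\le\Delta(p,Y)+\ell$,
$$w_j(B)-\tfrac12\Delta(p,B)\ge w_i(Y)-\tfrac12\Delta(p,Y)+\tfrac\ell2.$$
If $\ell\ge R/8$, the right side is at least $g_i(p)+R/16$.

Otherwise, more than $m$ servers of $Y$ serve marked points, and each of them starts within distance $2R$ of $u$. Apply (8) to $w_i$, $X_i$ and $Y$. As $\mu$ is a bijection, one of these servers $q$ has an image $q'=\mu(q)$ with $d(q',u)>12R$. By (8) and (9),
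$$w_i(Y)\ge w_i(Y-q+q')-\tfrac14d(q,q').$$
Using $d(p,q')\ge11R$ and $d(p,q)\le3R$, we get
$$\begin{aligned}
w_i(Y)-\tfrac12\Delta(p,Y)&\ge g_i(p)+\tfrac12\big(d(p,q')-d(p,q)\big)-\tfrac14d(q,q')\\
&\ge g_i(p)+\tfrac14d(p,q')-\tfrac34d(p,q)\\
&\ge g_i(p)+R/2.
\end{aligned}$$
Taking the infimum over $B$ proves (11).

Now consider the fixed optimal solution. If more than $m$ of its servers serve marked points, then (10) and (11) give $\Phi(j)-\Phi(i)\ge mR/16$. Otherwise it moves at least $R/8$ during the block, and (10) gives $\Phi(j)-\Phi(i)\ge kR/16\ge mR/16$. Since $\Phi$ is nondecreasing, summing over disjoint sweeps gives $\sum mR\le32kW$. ∎

### B.2 Proof of Lemma 4

We have $x_0=0$ and $x_t\le x_{t-1}+\rho+v<x_{t-1}+\Lambda$. If step $t$ is in no phase, then $x_{t-1}<\Lambda$, and so $x_t<2\Lambda$. For the four properties, note that $R\ge8$, so $T\le5R$ and $vT\le10R$.

1. At the end of step $s$, all online servers have distance at least $L=50R$ from $u$. They move at most $10R$ in $T$ steps.

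2. For each step $t$ of the phase, $x_{t-1}<2L$, so $x_t<2L+\Lambda\le3L$. If $d(r_t,u)\le R$, the pursuer is within distance $L+10R+R<2L$ of $r_t$.

3. The distance $d(u,r_t)$ starts at $0$, grows by at most $\rho$ per step, and eventually exceeds $R$. Before that, it takes a value in every interval $(z,z+\rho]\subseteq(0,R]$. The range of distances of a shell contains $N$ disjoint intervals of this kind.

4. By property 2, the phase lasts $T$ steps. We show that in each step the pursuer gets at least $1/2$ closer to $u$. This is clear unless it follows. In that case, its position $a$ and its target $c$ satisfy $d(a,u)\ge40R$ and $d(c,u)\le12R$, so it moves the full distance $v$. By convexity of $d(\cdot,u)$, its distance to $u$ drops by at least
$$v\cdot\frac{d(a,u)-d(c,u)}{d(a,c)}\ge\frac{d(a,u)-d(c,u)}{d(a,u)+d(c,u)}\ge\frac{28}{52}>\frac12.$$
Hence $L^+\le L-T/2+R\le L-R$. ∎

### B.3 Proof of Lemma 5

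Let $f(L)$ be either $L$ or $L\min\{L,k\Lambda\}$, and let $\theta\ge2\Lambda$. By Lemma 4, every phase of size $L^+\ge\theta$ is the successor of a phase of some size $L$. If that phase is calm, then $L\ge\theta$ and $f(L^+)\le\frac{49}{50}f(L)$. If it is busy, then $L\ge\theta/3$ and $f(L^+)\le9f(L)$. Summing and rearranging gives
$$\sum_{L\ge\theta}f(L)\le450\sum_{\text{busy},\ L\ge\theta/3}f(L).\tag{12}$$

For the first claim, take $f(L)=L$ and $\theta=3k\Lambda$. A busy phase with $L\ge k\Lambda$ has $4k$ shells. From each shell, choose a request of the phase with minimum $y_t$. By Lemma 4(3), the chosen values sum to at most $1/N$ times the offline serving cost in the phase.

Adding round trips to the offline movement gives a schedule that visits all chosen requests. Its length is at most the contribution of the phase to $H$. On the other hand, it visits $4k$ points of pairwise distance more than $\sigma$ with $k$ servers, so its length is at least $3k\sigma=3L/400$. The right side of (12) is therefore $O(H)$.

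For the second claim, take $f(L)=L\min\{L,k\Lambda\}$ and $\theta=2\Lambda$. Small phases satisfy $L^2\le3f(L)$. Every phase satisfies $f(L)\le100\Lambda\,mR$, because $m\ge\frac12\min\{k,L/\Lambda\}$. Now apply (12). ∎

### B.4 Proof of Lemma 6

Write $M=F+Z_1+Z_2$, where $F$ is the distance moved by following, and $Z_1,Z_2$ are the distances moved under exceptions 1 and 2. The potential $\sum_i d(a_i,c_i)$ starts at $0$ and is nonnegative. Following decreases it by the distance moved. Every other move increases it by at most the distance moved. Hence
$$F\le G+Z_1+Z_2.$$

A large phase contributes at most $vT\le L/5$ to $Z_1$. So $Z_1=O(H)$ by Lemma 5.

Consider a step that contributes $1/2$ to $Z_2$. Suppose that some $c_j^{(t)}$ is within distance $12R$ of $u$. Then $a_j$ is not the pursuer, and by Lemma 4(1) it follows over the full distance $v\ge1$. If there is no such $c_j^{(t)}$, then $d(r_t,u)\le R$ implies that the step contributes at least $11R\ge N$ to $S$. Therefore
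$$Z_2\le F/2+S/(2N).$$
It follows that $F\le2G+2Z_1+S/N$. The bound $G\le8kW$ completes the proof. ∎

### B.5 Proof of Lemma 7

Call a phase *crowded* if more than $m$ guide servers are within distance $12R$ of $u$ at the end of step $s$. The points forwarded in a covered phase that is not crowded form an $(m,R)$-sweep. By Proposition 3, these phases have total weight at most $32kW$.

Now consider a crowded phase, and call the steps $s+1,\dots,s+T$ its *window*. The window may extend beyond the phase. Let $c_j$ be one of the guide servers near $u$. Either $c_j$ moves at least $2R$ in the window, or it stays within distance $14R$ of $u$. In the second case, Lemma 4(1) shows that $a_j$ cannot reach it. Then $a_j$ moves at least $1/2$ in every step, whether it follows or pursues, and hence at least $T/2\ge2R$ in total. So the window contributes at least $2mR$ to $M+G$.

It remains to handle overlapping windows. Partition the phases into *chains*: maximal sequences of successive phases in which all but the last end with $x_e\ge2L$. Along a chain, $R$ at least doubles and $m$ does not decrease. So the crowded phases of a chain weigh at most twice as much as the last crowded one.

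The value $T$ does not decrease along a chain either, and the last phase of a chain lasts its full $T$ steps unless the input ends. Thus every window of a chain ends before the next chain begins. Taking the last crowded phase of each chain that has one gives disjoint windows, so all crowded phases together weigh at most $M+G$.

Altogether, $V\le32kW+M+G\le40kW+M$. ∎

### B.6 Proof of Lemma 11

We may assume that $E>8k\gamma$. Then $J=\lfloor E/(2\gamma)\rfloor$ satisfies $J\ge4k$ and $J\ge E/(4\gamma)$. For $s\le t\le e$, define
$$f(t)=d(r_s,r_t)-(t-s),\qquad f_i(t)=d(r_s,o_i^{(t)})-(t-s).$$
We have $f(s)=0$ and $f(e)=E$, and $f$ grows by at most $\gamma$ per step. Each $f_i$ is nonincreasing, and $d(r_t,o_i^{(t)})\ge|f(t)-f_i(t)|$.

For $j=1,\dots,J$, let $t_j$ be the first step with $f(t_j)\ge2j\gamma$. Then $f(t_j)<(2j+1)\gamma$. So the steps $t_j$ are strictly increasing, and for fixed $i$ the numbers $f(t_j)-f_i(t_j)$ grow by more than $\gamma$ from one $j$ to the next.

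Let $\theta=J\gamma/(8k)$. For each $i$, at most $2\theta/\gamma+1\le J/(2k)$ of these numbers have absolute value less than $\theta$. Hence $y_{t_j}\ge\theta$ for at least $J/2$ indices $j$, and
$$\sum_{t=s+1}^e y_t\ge\frac{J^2\gamma}{16k}\ge\frac{E^2}{256\,k\gamma}.\qquad∎$$

### B.7 Proof of Lemma 12

Let $\beta=2\delta/25$. For each large phase, define $E$ as in Lemma 11. If the phase has a successor, (6) gives
$$L^+\le L-\delta(e-s)+E.$$
If $e-s=T$, then $\delta(e-s)\ge\beta L$. Otherwise $L^+\ge2L$, which implies $L^+\le2E$. In both cases, $L^+\le(1-\beta)L+2E$. By convexity of the square,
$$(L^+)^2\le(1-\beta)L^2+4E^2/\beta.$$
Every large phase not counted in $Q_0$ is the successor of a large phase. Therefore $Q\le Q_0+(1-\beta)Q+\frac4\beta\sum_{\text{large}}E^2$, that is,
$$Q\le\frac{Q_0}\beta+\frac4{\beta^2}\sum_{\text{large}}E^2.$$

A large phase has $L\ge1200k\rho$, so $64k^2\gamma^2\le k\gamma L$. Lemmas 11 and 5 now give
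$$\sum_{\text{large}}E^2\le k\gamma\sum_{\text{large}}L+256k\gamma\sum_t y_t=O(k\gamma NH).$$
With (5), we obtain $Q=O\big(k(\rho/\delta+\gamma/\delta^2)NH\big)$. Finally, $\rho/\delta=1/\delta+\gamma/\delta\le2\gamma/\delta^2$, because $\delta<\gamma$ and $\delta\le1$. ∎

## C Details of Section 5

### C.1 Proof of Theorem 14

The offline servers can serve the forwarded sequence by adding a round trip of length $2y_t$ whenever $r_t$ is forwarded. Hence $\mathbb E[W]\le H$, and $\mathbb E[G]\le8kH$ by Proposition 3.

Condition on the coin flips before step $t$, and let $z$ be the distance from $r_t$ to the nearest guide server at that moment. The step contributes at most $z$ to $S$. With probability $1/N$, it contributes at least $z$ to $G$. Thus
$$\mathbb E[S]\le N\,\mathbb E[G]\le8kNH,$$
and (2) gives $\mathbb E[M+V]=O(kH)$.

Next, fix $s$ and condition on the coin flips up to step $s$. They determine whether a phase begins with step $s+1$, and they determine its parameters. By Lemma 4(2), the condition $x_t\ge2L$ cannot end the phase while its requests stay within distance $R$ of $u$. So the phase is busy exactly if $d(r_t,u)>R$ for some $t$ with $s<t\le\min\{s+T,n\}$. This does not depend on later coin flips. The requests before the first such $t$ belong to the phase whatever these flips are.

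If the phase is busy, each shell contains at least $N$ of these requests by Lemma 4(3). One of them is forwarded with probability at least $1-(1-1/N)^N\ge1/2$, independently for the $4m$ shells. So the phase is covered with probability at least $1/2$. Summing over $s$ gives
$$\mathbb E[U]\le2\,\mathbb E[V]=O(kH).$$

Now (7), $NH\le2C_{Opt}$ and $\rho\le2\kappa$ give $\mathbb E[C_{Alg}]=O(k\kappa)\,C_{Opt}$. ∎

### C.2 Proof of Theorem 15

Let $\bar G$ be the expected distance moved by $\mathcal K$, and let $\bar Y=\sum_t\bar y_t$. The expected cost of $\mathcal K$ is $C_{\mathcal K}=D\bar G+\bar Y$. The forwarded sequence depends only on the input, and not on the coin flips of $\mathcal K$.

*Bounding $S$.* After rule 2, either the guide has a server on $r_t$, or it has one within distance $\bar y_t/\eta$. Hence $S\le\bar Y/\eta$.

*Bounding $W$.* For each outcome of the coin flips of $\mathcal K$, we build a schedule for the forwarded sequence. It copies the moves of $\mathcal K$ and serves each point forwarded by rule 2 with a round trip. When rule 1 applies, the schedule returns to the configuration of $\mathcal K$ at the start of the phase. It then repeats the moves of $\mathcal K$, adding round trips to the forwarded requests. This happens at most once per phase, so each move of $\mathcal K$ is paid for at most three times. A round trip to $r_t$ has expected length $2\bar y_t$.

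If rule 2 forwards $r_t$, the guide moves at least $\bar y_t/\eta$. So the values $\bar y_t$ of these requests sum to at most $\eta G$. If rule 1 applies, the values of the requests it forwards sum to at most $2\eta mR$, and the phase is covered. Taking the expected length of the schedule, we get
$$W\le3\bar G+2\eta G+4\eta V.$$

Insert this into (2). Since $4Kk\eta=1/2$,
$$G+M+V\le K\big(3k\bar G+H+S/N\big)+\tfrac12(G+V),$$
and therefore $M+V=O(k\bar G+H+k\bar Y/N)$.

*Bounding $U$.* In a busy phase that is not covered, rule 1 never applies. So more than $2m$ shells contain no cheap request. By Lemma 4(3), the phase contributes at least $2mN\eta R$ to $\bar Y$. Hence
$$U\le V+\frac{\bar Y}{2\eta N}.$$

As $N\le2D$, these bounds give $S+N(M+U)=O(k\,C_{\mathcal K}+C_{Opt})$. By (7),
$$C_{Alg}=O\big(k\rho\,C_{\mathcal K}+k\kappa\,C_{Opt}\big).$$
Removing the speed limit cannot increase the offline optimum. So $C_{\mathcal K}\le c(\mathcal K)\,C_{Opt}$ up to an additive constant, which proves the theorem. ∎
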